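# HOW HOT CAN SELF-IMITATION EXPLORE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goal-conditioned supervised learning (GCSL) trains a policy on its own relabeled trajectories. It explores by raising that policy to a power $\alpha<1$, that is, by sampling at temperature $1/\alpha$. We ask how hot the policy can run before it stops finding its goal. For the policy fitted to random exploration in a deterministic environment with reversible moves, the answer is a universal constant: temperature 2. Up to and including this temperature, goals are reached in time polynomial in the horizon and the number of actions, however many states there are. Above it, whenever the random walk mixes within an episode, the time is $|\mathcal S|^{1-2\alpha}$ up to polynomial factors. Without reversibility, we determine the worst-case critical temperature for every number of actions. Finally, we show in two settings that this margin does not survive retraining. Any fixed temperature above 1 drives the success rate of the collecting policy down to an inverse power of the size of the search space, with exponent $(1-\alpha)/(1+\alpha)$.

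## 1 INTRODUCTION

An agent that learns from its own experience needs trajectories that are varied enough to teach it something new, yet directed enough to get somewhere. The usual control for this trade-off is the sampling temperature. It matters especially in GCSL (Ghosh et al., 2019), which has no reward to which an exploration bonus could be added. The implementation in Appendix A.1 of that paper fits a policy $\pi(a|s,g)$ without a horizon input and collects data with $\pi^{(\alpha)}\propto\pi^\alpha$.

The accompanying theory does not say whether $\pi^{(\alpha)}$ reaches its goals. Its perturbation bound (Lemma B.1 there) charges $\epsilon T$ for changing the policy by $\epsilon$ at each of $T$ steps. A fixed temperature can change the policy by a constant at every step, which makes such bounds vacuous. We therefore ask: at what temperature does a hindsight policy lose its goal?

Our starting point is a symmetry. After training on random trajectories, the policy chooses the next state $y$ in proportion to a score $h(y)$, which measures how often the goal follows $y$. When moves are reversible, the tempered policy is a reversible Markov chain whose stationary weight behaves like $h^{2\alpha}$. The goal has score 1, and all scores together sum to at most $T$. For $2\alpha\ge1$ the goal therefore keeps a substantial share of the weight, whereas for $2\alpha<1$ the many remote states can outweigh it. Stationary weights alone do not exclude traps on the way to the goal, and the main work is to show that there are none.

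Our main contribution is a two-sided law for the time to reach a goal, with a transition at temperature 2 that does not depend on the geometry of the environment. We also find the exact threshold that replaces 2 when moves are irreversible, and we show that heat accumulates when GCSL retrains on tempered data.

## 2 RELATED WORK

GCSL combines hindsight relabeling (Kaelbling, 1993; Andrychowicz et al., 2017) with behavioral cloning. Eysenbach et al. (2022) write its update as the behavior policy reweighted by future goal visits, a formula that we use, and show that the update can reduce performance. Štrupl et al. (2025) prove convergence and stability results for the horizon-conditioned recursion at and near deterministic dynamics, including a version mixed with the uniform policy. Zhou et al. (2026) show that longer relabeling horizons weaken the dependence of actions on goals. To our knowledge, no earlier analysis identifies a critical temperature or bounds the hitting time of the tempered policy.

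The closest mathematical work concerns Hardy inequalities. Devyver et al. (2014) in the continuum, and Keller et al. (2018) on graphs, show that the square root of a Green function is the ground state of a critical Hardy operator. In our language, consider an infinite graph of bounded degree whose Green function vanishes at infinity. Their result implies that the undiscounted walk with $\alpha=1/2$ is recurrent. The special role of the square root and the ground-state substitution in Appendix A come from this literature. Recurrence gives no time bound, whereas we obtain finite-horizon bounds that are uniform over environments, together with the exponent above the transition. Multiplying the drift of a Brownian bridge by $\alpha$ also produces a change of behavior at $1/2$ (Mansuy, 2004).

That sampling temperatures compose under self-training is familiar for language models (Zhang et al., 2026). Section 5 studies the competition between this effect and relabeling, which conditions the data on success in every round.

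## 3 PRELIMINARIES

**Goal Reaching** A deterministic environment has a state set $\mathcal S$, finite unless stated otherwise, and $K\ge2$ actions. Action $a$ takes state $x$ to $x\cdot a$. Uniformly random actions give the kernel $P(x,y)=\#\{a:x\cdot a=y\}/K$. The environment is *reversible* if $P$ is symmetric. Mazes, bit flipping, sliding puzzles and Rubik's cube are examples. We write $d(x,g)$ for the least number of actions leading from $x$ to $g$, and $\tau$ for the first time $t\ge0$ at which the goal $g$ is visited. When measuring $\tau$, we let the policy run for as long as it needs.

**Tempering** For a distribution $q$ over actions and $0<\alpha\le1$, let $q^{(\alpha)}_a=q_a^\alpha/\sum_{a'}q_{a'}^\alpha$. Algorithm 1 shows the procedure that we study.

---

**Algorithm 1** GCSL with tempered collection (Ghosh et al., 2019)

1. Let $\pi_0$ be uniform.
2. For $k=0,1,2,\dots$:
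   - Draw commands $g\sim p$ and run $\pi_k^{(\alpha)}(\cdot|\cdot,g)$.
   - From each trajectory, store $(s_t,a_t,s_u)$ for all $t<u$.
   - Choose $\pi_{k+1}$ to maximize $\sum\log\pi(a_t|s_t,s_u)$ over the stored tuples.

---

**The Hindsight Policy** Fix an integer $T\ge2$ and put $\gamma=1-1/T$. We consider two kinds of episodes.

- *Fixed length:* the environment is reversible, the start is uniform, and episodes last $T$ steps.
- *Geometric length:* before each step the episode ends with probability $1/T$. The start distribution is any one from which all states can be reached.

The exact tabular fit makes $\pi(a|x,g)$ proportional to the expected number of tuples $(x,a,g)$. For uniformly random actions, counting pairs $t<u$ gives the *hindsight policy*

$$\pi_1(a|x,g)\propto F(x\cdot a),\qquad F(y)=\sum_{j\ge0}w_jP^j(y,g),$$

where $w_j=(1-j/T)_+$ for fixed lengths and $w_j=\gamma^j$ for geometric lengths. This is also the policy that the "Fixed Data Collection" variant of Ghosh et al. estimates.

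In both cases $w_j\le\gamma w_{j-1}$, so $F\le\gamma PF$ away from $g$. Since $F$ is bounded, it is largest at $g$. Moreover $1\le F(g)\le\sum_jw_j\le T$, and $w_j\ge2^{-j}$ for $j<T$. The score $h=F/F(g)$ therefore satisfies

$$0\le h\le h(g)=1,\qquad h\le\gamma Ph\ \text{ off }g,\qquad h(x)\ge\frac{(2K)^{-d(x,g)}}{T}\ \text{ if }d(x,g)<T. \tag{1}$$

In a reversible environment, $\sum_xh(x)\le\sum_jw_j\le T$. For geometric lengths, $h(x)=\mathbb E_x[\gamma^\tau]$ under uniform actions, and $h=\gamma Ph$ off $g$.

We say that the environment *mixes within an episode* if $h(x)\ge1/(2|\mathcal S|)$ for all $x$. This holds if $T\ge6m$ and $P^j(x,g)\ge3/(4|\mathcal S|)$ for all $x$ and all $j\ge m$, because those $j$ carry at least two thirds of $\sum_jw_j$.

## 4 THE CRITICAL TEMPERATURE OF A HINDSIGHT POLICY

Throughout this section the agent follows $\pi_1^{(\alpha)}(\cdot|\cdot,g)$.

### 4.1 REVERSIBLE ENVIRONMENTS

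A regular tree shows what to expect. Suppose that each state has one neighbor closer to the goal and $b\ge2$ neighbors farther away. For long episodes, $h(x)\approx b^{-d(x,g)}$. After tempering, the right move has weight $b^\alpha$, and the wrong moves have total weight $b^{1-\alpha}$. These balance at $\alpha=1/2$ for every $b$.

In a general environment there is no such balance at each state. Our main result shows that the conclusion holds nonetheless (proof in Appendix A).

**Theorem 4.1.** *Let the environment be reversible, let $1/2\le\alpha\le1$, and set*

$$\Lambda=\min\left\{\frac{(2K)^{1-\alpha}\,T}{2\alpha-1},\ 4KT^2\right\}.$$

*For every goal $g$ and every state $x$ with $h(x)>0$,*

$$\mathbb E_x[\tau]\le\Lambda\left(2+\log\frac{\sqrt{KT}}{h(x)}\right).$$

*In particular, $\mathbb E_x[\tau]\le2\Lambda\,(1+D\log2K+\log T)$ whenever $D=d(x,g)<T$.*

The bound does not involve $|\mathcal S|$, and it covers goals that random exploration reaches with exponentially small probability. It also tolerates an inverse-polynomial error in the policy (Appendix A.1). The factor $K^{1-\alpha}$ cannot be removed. On the complete graph with $K$ states and self-loops, geometric episodes give $\mathbb E_x[\tau]=1+(K-1)\big(\frac{T-1}{K+T-1}\big)^\alpha$ for $x\ne g$.

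Above temperature 2, the slowdown occurs in every reversible environment that mixes (proof in Appendix B).

**Theorem 4.2.** *Let the environment be reversible and mix within an episode, and let $0<\alpha\le1/2$. From a uniformly random start, for every $N\ge1$,*

$$\Pr(\tau\le N)\le\frac{3KN}{|\mathcal S|^{1-2\alpha}}.$$

*From every start, $\mathbb E_x[\tau]\le8KT^2\,|\mathcal S|^{1-2\alpha}\,(2+\log2|\mathcal S|)$.*

In such environments, the two theorems determine the expected time to the goal from a random start. Up to factors polynomial in $K$, $T$ and $\log|\mathcal S|$, it is

$$|\mathcal S|^{\max(0,\,1-2\alpha)}.$$

For example, take $n$ bits, with one action flipping each bit and one action doing nothing. This walk mixes in $O(n\log n)$ steps, so let $T$ be a large multiple of $n\log n$. At temperature 2 the agent finds any target string in polynomial time. At temperature 2.5 it needs $2^{n/5}$ steps, up to polynomial factors.

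### 4.2 IRREVERSIBLE ENVIRONMENTS

When moves cannot be undone, the threshold depends on the number of actions. For a distribution $q$ over $K$ actions, define

$$\Delta(\alpha,q)=\sum_aq^{(\alpha)}_a\log(Kq_a),\qquad \alpha_K=\inf\{\alpha\in(0,1]:\Delta(\alpha,q)\ge0\text{ for all }q\},$$

where terms with $q_a=0$ are zero. The worst-case critical temperature is exactly $1/\alpha_K$ (proof in Appendix C).

**Theorem 4.3.** *Consider geometric episodes in deterministic environments with $K$ actions and countably many states.*

1. *If $\alpha_K\le\alpha\le1$, then $\mathbb E_x[\tau]\le T\,d(x,g)\log2K$ in every environment.*
2. *If $\alpha<\alpha_K$, there are an environment, a goal reachable from every state, and constants $c,C,T_0>0$ such that $\Pr_x(\tau<\infty)\le Ce^{-c\,d(x,g)}$ for all $x$ and all $T\ge T_0$.*
3. *We have $\alpha_2=1/2$, and $\alpha_K>1/2$ for $K\ge3$. Moreover,*
$$\frac{K-1}{3\log K}\le K^{\alpha_K}\le\frac{K-1}{\log K}.$$

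Thus $1/\alpha_K=1+(1+o(1))\log\log K/\log K$. Reversibility is what keeps the critical temperature at 2 as the action set grows.

## 5 RETRAINING ON TEMPERED DATA

Algorithm 1 goes on to imitate what the tempered policy did. We address two questions about this loop:

1. Does conditioning on success remove the heat added in each round?
2. Does it help to keep all past data and to share it across many goals?

Throughout this section, $0<\alpha<1$ and $\kappa=(1-\alpha)/(1+\alpha)$.

### 5.1 ON-POLICY TRAINING

Take a connected reversible environment in which every episode commands the same goal, such as the solved state of a puzzle. Episodes have geometric length, and $\pi_{k+1}$ is the exact tabular fit to the data of round $k$. Let $u_k(x)$ be the probability that an episode of round $k$, started at $x$, visits the goal.

Without tempering, this loop works. Each round reweights a path to the goal by $\gamma^{\text{length}}$, so $u_k(x)$ tends to its optimal value $\gamma^{d(x,g)}$. With tempering, it fails in every sufficiently large environment (proof in Appendix D).

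**Theorem 5.1.** *Let $C=KT\gamma^{-1/(1-\alpha)}$, and let $x$ be uniformly random. For every $n\ge1$,*

$$\mathbb E\Big[\Big(\prod_{k=0}^{n-1}u_k(x)\Big)^{1/n}\Big]\le\left(\frac{C}{|\mathcal S|}\right)^{\kappa}.$$

*If the environment mixes within an episode and $\alpha^n\le1/2$, then also*

$$\mathbb E\Big[\prod_{k=1}^{n}u_k(x)\Big]\le\sqrt{2C}\;|\mathcal S|^{-(1/2-\alpha^n)}.$$

The first bound controls the geometric mean of the success rate over arbitrarily many rounds. The second shows that failure has appeared by the time the compounded temperature $\alpha^{-n}$ passes 2.

### 5.2 TRAINING WITH A FULL REPLAY BUFFER

We next allow many goals, sampled trajectories and unlimited memory. The environment is the infinite tree of degree $b+1\ge3$, with a fixed start. Commands come from any distribution on states at distance at least $\eta T$ from the start, where $0<\eta\le1$. Each round collects one episode, which ends on arrival or after $T$ steps. The policy is then refitted to the entire buffer within the class

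$$\pi_\beta(a|x,g)\propto b^{-\beta\,d(x\cdot a,\,g)},\qquad\beta\in[-\infty,\infty].$$

This class is given the true distance, and it contains the shortest-path policy. Let $\beta_k$ be the fitted parameter, with $\beta_0=0$. We prove the following in Appendix E.

**Theorem 5.2.** *Fix $b,\alpha,\eta$ and $\zeta>0$. With probability $1-O(T^{-1/2})$,*

$$|\beta_1-1|\le\zeta\qquad\text{and}\qquad\limsup_{k\to\infty}\Big|\beta_k-\frac1{1+\alpha}\Big|\le\zeta.$$

The collecting policy has parameter $\alpha\beta_k$, and it drifts toward the goal exactly when this exceeds $1/2$. After one round the parameter is close to $\alpha$, so any temperature below 2 is safe. In the long run it settles near $\alpha/(1+\alpha)$, which is below $1/2$ for every $\alpha<1$. By the gambler's ruin formula, the policy with that parameter reaches a goal at distance $D$ with probability $b^{-\kappa D}$, even with unlimited time. There are about $b^D$ states at that distance, so the exponent agrees with Theorem 5.1.

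## 6 DISCUSSION AND FUTURE WORK

A hindsight policy withstands far more noise than step-by-step error bounds suggest, and in reversible environments its limit is temperature 2. Retraining uses up this margin, because the added randomness is imitated and then tempered again.

These results have limits. They assume deterministic dynamics, and Section 4 concerns the policy fitted to uniformly random data. They describe the collecting policy, and a greedy evaluation policy can do better: on the tree it remains optimal. The omission of the horizon input also matters. An exact horizon-conditioned policy gives probability zero to actions that make the goal unreachable in time, and tempering preserves zeros.

We have not settled the tabular loop with many commanded goals in a general environment. There, trajectories that miss one goal might supply fresh random data for another. It would also be useful to know which temperature schedules explore well without accumulating heat.

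## A PROOF OF THEOREM 4.1

For any $\alpha>0$, the tempered policy moves on $U=\{h>0\}$ with kernel

$$Q(x,y)=\frac{P(x,y)h(y)^\alpha}{(Ph^\alpha)(x)}.$$

Put $\mu=h^\alpha\,Ph^\alpha$. The conductances $\mu(x)Q(x,y)=P(x,y)h(x)^\alpha h(y)^\alpha$ are symmetric, so $Q$ is reversible with respect to $\mu$. By (1), every $x\in U\setminus\{g\}$ has a successor whose score is at least $h(x)$. Hence

$$\mu(x)\ge h(x)^{2\alpha}/K\quad(x\ne g),\qquad\mu(g)\le1. \tag{2}$$

Let $Q_0$ be the restriction of $Q$ to $U\setminus\{g\}$. We show that for $\alpha\ge1/2$ its norm on $\ell^2(\mu)$ is at most $1-1/\Lambda$. Since $Q_0$ is self-adjoint with nonnegative entries, it suffices to prove $\mathcal M\le\Lambda\mathcal E$ for every $\varphi\ge0$ supported on $U\setminus\{g\}$, where

$$\mathcal M=\langle\varphi,\varphi\rangle_\mu,\qquad\mathcal E=\mathcal M-\langle\varphi,Q_0\varphi\rangle_\mu.$$

**Substitution.** Put $f=h^\alpha\varphi$. With the unweighted inner product, $\langle\varphi,Q_0\varphi\rangle_\mu=\langle f,Pf\rangle\in[0,\|f\|^2]$. Thus

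$$\mathcal E\le\mathcal M\le\mathcal E+\|f\|^2. \tag{3}$$

For each unordered pair $e=\{x,y\}$ of distinct neighbors in $U$, name the endpoints so that $r=h(y)/h(x)\ge1$. Set

$$P_e=P(x,y),\qquad X=f(x)r^{\alpha/2},\qquad Y=f(y)r^{-\alpha/2},\qquad z=\min(r,2K).$$

Expanding the definitions gives

$$\mathcal E=\sum_eP_e(X-Y)^2,\qquad\sum_eP_e(X^2+Y^2)\le\mathcal M.$$

**Using the growth of the score.** For $x\in U\setminus\{g\}$,

$$\sum_yP(x,y)\Big[\min\Big(\frac{h(y)}{h(x)},2K\Big)-1\Big]\ge\frac1{T-1}.$$

If no successor's ratio is truncated, this follows from (1). Otherwise the truncated ratio contributes at least $2K/K=2$, so the left side is at least $1$.

Multiply this inequality by $f(x)^2$ and sum over $x$. Terms with $y=x$ vanish, and terms with $y\notin U$ are nonpositive and can be dropped. The pair $e$ contributes $P_e$ times

$$f(x)^2(z-1)-f(y)^2(1-1/r)\le(1-1/z)\big(z^{1-\alpha}X^2-z^\alpha Y^2\big),$$

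where we used $z\le r$. Therefore

$$\frac{\|f\|^2}{T-1}\le\sum_eP_e\,(1-1/z)\big(z^{1-\alpha}X^2-z^\alpha Y^2\big). \tag{4}$$

**First bound.** Let $\alpha>1/2$. For $0<p<q$, the identity

$$pq(X-Y)^2-(q-p)(pX^2-qY^2)=(pX-qY)^2$$

gives $pX^2-qY^2\le\frac{pq}{q-p}(X-Y)^2$. Pairs with $z=1$ contribute nothing to (4). For the others, take $p=z^{1-\alpha}$ and $q=z^\alpha$. The resulting coefficient of $P_e(X-Y)^2$ is

$$\frac{z-1}{z^\alpha-z^{1-\alpha}}=z^{1-\alpha}\,\frac{1-z^{-1}}{1-z^{-(2\alpha-1)}}\le\frac{(2K)^{1-\alpha}}{2\alpha-1},$$

because $1-t^\theta\ge\theta(1-t)$ for $t,\theta\in(0,1]$. Now (3) and (4) give $\mathcal M\le\frac{(2K)^{1-\alpha}T}{2\alpha-1}\,\mathcal E$.

**Second bound.** Let $\alpha\ge1/2$. Then $z^{1-\alpha}\le\sqrt z\le z^\alpha$, so each term of (4) is at most $P_e\sqrt{2K}\,|X-Y|(X+Y)$. By Cauchy–Schwarz, $\|f\|^2\le2(T-1)\sqrt{K\mathcal E\mathcal M}$. Since $\mathcal E\le\sqrt{\mathcal E\mathcal M}$, inequality (3) gives $\mathcal M\le2T\sqrt{K\mathcal E\mathcal M}$. Hence $\mathcal M\le4KT^2\mathcal E$.

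**Hitting time.** For $x\ne g$, put $A_x=\sqrt{\mu(U)/\mu(x)}\ge1$. The norm bound yields $\Pr_x(\tau>n)=(Q_0^n\mathbf 1)(x)\le A_xe^{-n/\Lambda}$. Consequently,

$$\mathbb E_x[\tau]\le1+\int_0^\infty\min(1,A_xe^{-t/\Lambda})\,dt\le\Lambda(2+\log A_x). \tag{5}$$

Finally, $\mu(U)=\langle h^\alpha,Ph^\alpha\rangle\le\sum h^{2\alpha}\le\sum h\le T$. With (2), this gives $A_x\le\sqrt{KT}/h(x)$. The bound in terms of $D$ follows from (1). □

### A.1 APPROXIMATE POLICIES

**Lemma A.1.** *In the setting of Theorem 4.1, suppose that $D_{KL}\big(\pi'(\cdot|x)\,\|\,\pi_1^{(\alpha)}(\cdot|x,g)\big)\le1/(4\Lambda)$ for all $x\in U\setminus\{g\}$. Then the bounds of that theorem, multiplied by 4, hold for $\pi'$.*

*Proof.* Let $V(x)=\mathbb E_x[e^{\tau/(2\Lambda)}]$ under $Q$. The tail bound above gives $1\le V(x)\le1+A_xe^{1/(2\Lambda)}\le3A_x$. Away from $g$ we have $QV=e^{-1/(2\Lambda)}V$. By the Gibbs variational inequality,

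$$\sum_a\pi'(a|x)\log V(x\cdot a)\le\log(QV)(x)+\frac1{4\Lambda}=\log V(x)-\frac1{4\Lambda}.$$

Summing along a trajectory of $\pi'$ shows that $\mathbb E_x[\min(\tau,n)]\le4\Lambda\log(3A_x)$ for every $n$. □

## B PROOF OF THEOREM 4.2

By reversibility, $\mu(x)\Pr_x(\tau=t)\le\mu(x)Q^t(x,g)=\mu(g)Q^t(g,x)$. Sum over $x\ne g$ and $1\le t\le N$, and apply (2):

$$\sum_{x\ne g}h(x)^{2\alpha}\,\Pr\nolimits_x(\tau\le N)\le KN.$$

Since $h\ge1/(2|\mathcal S|)$, starts other than $g$ contribute at most $2KN|\mathcal S|^{2\alpha-1}$ to $\Pr(\tau\le N)$. The start $g$ contributes $1/|\mathcal S|$. This proves the first claim.

For the second claim, compare with $\alpha=1/2$. Passing from $1/2$ to $\alpha$ multiplies each conductance by $(h(x)h(y))^{\alpha-1/2}$, which lies in $[1,(2|\mathcal S|)^{1-2\alpha}]$. The form $\mathcal E$ is a sum of conductances times $(\varphi(x)-\varphi(y))^2$, and $\mathcal M$ is a sum of conductances times $\varphi(x)^2$. For fixed $\varphi$, therefore, $\mathcal E$ does not decrease, and $\mathcal M$ grows by a factor of at most $2|\mathcal S|^{1-2\alpha}$.

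Hence (5) holds with $8KT^2|\mathcal S|^{1-2\alpha}$ in place of $\Lambda$. Finally, $\mu(U)\le|\mathcal S|$ and $\mu(x)\ge1/(2|\mathcal S|)$, so $A_x\le2|\mathcal S|$. □

## C PROOF OF THEOREM 4.3

The function $\Delta(\alpha,q)$ is continuous for $\alpha>0$. It is nondecreasing in $\alpha$, since its derivative is a variance. Also $\Delta(1,q)=D_{KL}(q\|\text{uniform})\ge0$. Part 3 shows that $\alpha_K\ge1/2$. Thus $\Delta(\alpha,\cdot)\ge0$ holds exactly when $\alpha\ge\alpha_K$.

**Part 1.** For $x\ne g$ with $h(x)>0$, we have $K\pi_1(a|x,g)=\gamma h(x\cdot a)/h(x)$. The expected increase of $\log h$ in one tempered step is therefore

$$\Delta\big(\alpha,\pi_1(\cdot|x,g)\big)+\log(1/\gamma)\ge1/T.$$

Since $\log h\le0$, we get $\mathbb E_x[\min(\tau,n)]\le T\log(1/h(x))$ for every $n$. The claim follows from $h(x)\ge(\gamma/K)^{d(x,g)}$.

**Part 2.** Choose $q$ with $\Delta(\alpha,q)<0$. By continuity we may assume that $q$ has full support, and it is not uniform. Choose $\epsilon>0$ such that

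$$\sum_a(q')^{(\alpha)}_a\,\ell_a\le-\epsilon\quad\text{whenever }\|q'-q\|_\infty\le2\epsilon\text{ and }\max_a|\ell_a-\log(Kq_a)|\le\epsilon. \tag{6}$$

For a large integer $J\ge1/\epsilon$, let $n_a=\lfloor J\log(Kq_a)\rfloor$. The states are $0,1,2,\dots$, the goal is $0$, and $x\cdot a=\max(x-n_a,0)$.

The function $t\mapsto K^{-1}\sum_a(Kq_a)^t$ is strictly convex and equals 1 at $t=0$ and $t=1$. It therefore crosses the level 1 upward at $t=1$. By the intermediate value theorem, we can fix $J$ and $T_0$ so large that for every $T\ge T_0$ there is $\theta\in(0,2/J)$ for which

$$\tilde q_a=\gamma e^{\theta n_a}/K$$

is a probability vector with $\|\tilde q-q\|_\infty\le\epsilon$. The convex function $t\mapsto\sum_ae^{tn_a}$ is larger at $\theta$ than at $0$, so $\sum_a\tilde q_an_a>0$. Thus independent actions drawn from $\tilde q$ reach $0$ almost surely. Write $\tilde{\mathbb E}$ for expectation under these actions.

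A change of measure gives $h(x)=e^{-\theta x}\rho(x)$, where $\rho(x)=\tilde{\mathbb E}_x[e^{-\theta O}]$ and $O$ is the amount by which the last step would overshoot $0$. Since $0\le O\le n_{\max}\le J\log K$, we have $K^{-2}\le\rho\le1$.

Let $x>m\,n_{\max}$, so that the goal cannot be reached in $m$ steps. The equation $h=\gamma Ph$ gives $\rho(x)=\tilde{\mathbb E}_x[\rho(s_m)]$ and

$$\pi_1(a|x,0)=\frac{\tilde q_a\,\rho(x-n_a)}{\rho(x)}=\frac{\tilde{\mathbb E}_x[\mathbb 1(a_0=a)\,\rho(s_m)]}{\rho(x)}.$$

The state $s_m$ does not depend on the order of the first $m$ actions. We may therefore replace the indicator by the frequency of $a$ among them. That frequency has mean $\tilde q_a$ and standard deviation at most $m^{-1/2}$, so

$$|\pi_1(a|x,0)-\tilde q_a|\le K^2m^{-1/2}.$$

Fix $m\ge K^4/\epsilon^2$ and put $x_0=m\,n_{\max}$. Apply (6) with $\ell_a=n_a/J$. From every $x>x_0$, the tempered walk moves away from $0$ by at least $\epsilon J$ in expectation. Its steps are bounded, so for some $c>0$ independent of $T$, the process $e^{-cs_t}$ is a supermartingale until the walk enters $[0,x_0]$. Hence $\Pr_x(\tau<\infty)\le e^{-c(x-x_0)}$. This suffices because $d(x,0)\le x$.

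**Part 3.** Write $r_a=Kq_a$, so that $\sum_a(r_a-1)=0$. The sign of $\Delta$ is that of $\sum_ar_a^\alpha\log r_a$. As $t\to0$,

$$(1+t)^\alpha\log(1+t)=t+(\alpha-\tfrac12)t^2+O(t^3),\qquad\sqrt{1+t}\,\log(1+t)=t-\tfrac{t^3}{24}+O(t^4).$$

For small $t>0$, the vector $r=(1+t,1-t,1,\dots,1)$ shows that $\alpha_K\ge1/2$. When $K\ge3$, the vector $r=(1+2t,1-t,1-t,1,\dots,1)$ shows that $\alpha_K>1/2$.

For $K=2$, let $\chi(r)=\sqrt r\log r$, so that $\chi''(r)=-\frac14r^{-3/2}\log r$. Then $\chi''(1+t)+\chi''(1-t)\ge0$ for $|t|<1$. The even function $\chi(1+t)+\chi(1-t)$ is thus convex and vanishes at $0$. It is therefore nonnegative, and $\alpha_2=1/2$.

For the upper bound, define $\bar\alpha$ by $K^{\bar\alpha}=(K-1)/\log K$. The function $t\mapsto\log\int_0^1e^{ut}du=\log\frac{e^t-1}{t}$ is convex and agrees with $\bar\alpha t$ at $t=0$ and $t=\log K$. It lies below this line between those points and above it for $t<0$. With $t=\log r$, both cases say that $r^{\bar\alpha}\log r\ge r-1$, for $0<r\le K$. Summing over actions gives $\alpha_K\le\bar\alpha$.

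For the lower bound, take $r_1=(K+1)/2$ and all other $r_a=1/2$. Then

$$0\le\sum_ar_a^{\alpha_K}\log r_a\le K^{\alpha_K}\log K-\tfrac12(K-1)\log2,$$

and $\frac12\log2>\frac13$. □

## D PROOF OF THEOREM 5.1

By the strong Markov property, the expected number of visits to $g$ from $y$ in round $k$ is $u_k(y)$ times a constant independent of $y$. Counting tuples therefore gives

$$\pi_{k+1}(a|x,g)\propto\pi_k^{(\alpha)}(a|x,g)\,u_k(x\cdot a).$$

By induction, $\pi_k(a|x,g)\propto h_k(x\cdot a)$, where

$$h_0=1,\qquad h_{k+1}=h_k^\alpha u_k,\qquad0<h_k\le h_k(g)=1.$$

We first compare the scores of neighboring states. Away from $g$, conditioning on the first step gives $u_k=\gamma Ph_{k+1}/Ph_k^\alpha$. By Jensen's inequality,

$$\frac{Ph_{k+1}}{h_{k+1}}=\frac1\gamma\,\frac{Ph_k^\alpha}{h_k^\alpha}\le\frac1\gamma\Big(\frac{Ph_k}{h_k}\Big)^\alpha.$$

Induction gives $Ph_k\le\gamma^{-1/(1-\alpha)}h_k$, and this also holds at $g$. Consequently $h_k(x)\le(C/T)\,h_k(y)$ for all neighbors $x,y$.

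As in Appendix A, the collecting chain $Q_k$ is reversible with respect to $\mu_k=h_k^\alpha Ph_k^\alpha$. The comparison above gives $\mu_k\ge(T/C)\,h_k^{2\alpha}$. Since $u_k(x)\le\sum_{t\ge0}\gamma^tQ_k^t(x,g)$, stationarity gives $\sum_x\mu_k(x)u_k(x)\le T\mu_k(g)\le T$. Therefore

$$\sum_xh_k(x)^\alpha h_{k+1}(x)=\sum_xh_k(x)^{2\alpha}u_k(x)\le C. \tag{7}$$

Since $h_n\le h_n^\kappa$, at every state we have

$$\prod_{k=0}^{n-1}u_k=h_n\prod_{k=1}^{n-1}h_k^{1-\alpha}\le\Big(h_n\prod_{k=1}^{n-1}h_k^{1+\alpha}\Big)^\kappa=\Big(\prod_{k=0}^{n-1}h_k^\alpha h_{k+1}\Big)^\kappa.$$

By the arithmetic–geometric mean inequality, the $n$th root of the left side is at most $\big(\frac1n\sum_{k<n}h_k^\alpha h_{k+1}\big)^\kappa$. Averaging over $x$, and using Jensen's inequality and (7), proves the first claim.

For the second claim, $h_1=h$ and $h_n^\alpha=h^{\alpha^n}\prod_{k=1}^{n-1}u_k^{\alpha^{n-k}}$. Since $u_k\le1$,

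$$h_n^{2\alpha}u_n\ge(2|\mathcal S|)^{-2\alpha^n}\Big(\prod_{k=1}^nu_k\Big)^2.$$

Apply (7) and Cauchy–Schwarz. □

## E PROOF OF THEOREM 5.2

Put $v(\beta)=\tanh\big((\beta-\frac12)\log b\big)$. Away from the goal, $\pi_\beta$ steps toward it with probability $(1+v(\beta))/2$. Tempering replaces $\beta$ by $\alpha\beta$, and

$$|v(\alpha\beta)|=v(\Phi(\beta)),\qquad\Phi(\beta)=\max(\alpha\beta,\,1-\alpha\beta).$$

The map $\Phi$ is $\alpha$-Lipschitz, with fixed point $\beta^*=1/(1+\alpha)$.

**The fitted parameter.** Consider one episode, of length $L\in[\eta T,T]$. Let $Z$ count the pairs $t<u$ with $s_t=s_u$. Their likelihood does not depend on $\beta$. Let $B$ count the remaining pairs. Among these, let $A$ be the number in which step $t$ moves toward $s_u$, minus the number in which it moves away. Indexing episodes by $j$, maximum likelihood gives

$$v(\beta_k)=\sum_{j<k}A_j\Big/\sum_{j<k}B_j.$$

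The increments $d(s_t,s_u)-d(s_{t+1},s_u)$ telescope in $t$, and they equal $-1$ when $s_t=s_u$. Hence

$$A=Z+\sum_{u=1}^Ld(s_0,s_u)\ge0,\qquad B=-Z+\sum_{u=1}^Lu.$$

Pairs with $u-t$ odd have distinct endpoints, so $\eta^2T^2/4\le B\le T^2$.

**The error in one episode.** Condition on the earlier episodes and on the command $g$, and write $v=v(\alpha\beta_j)$. Until arrival, $R_t=d(s_t,g)$ is a walk with independent $\pm1$ steps of mean $-v$. Extend it to such a walk for all times, and put $M=\max_{t\le T}|R_t-R_0+vt|$. Doob's inequality gives $\|M\|_2\le2\sqrt T$.

The trajectory visits every vertex between $s_0$ and $s_u$, including the one nearest to $g$. Therefore

$$|R_u-R_0|\le d(s_0,s_u)\le R_0+R_u-2\min_{t\le u}R_t.$$

For either sign of $v$, this gives $\big|d(s_0,s_u)-|v|u\big|\le3M$.

Next, $\Pr(R_{t+i}=R_t)\le i^{-1/2}$. By the Markov property, the number of returns to $R_t$ within $T$ steps has second moment at most $2\sqrt T+2(2\sqrt T)^2\le12T$. Summing over $t$ gives $\|Z\|_2\le\sqrt{12}\,T^{3/2}$. Thus

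$$\xi_j:=A_j-v(\Phi(\beta_j))B_j=\sum_{u=1}^L\big(d(s_0,s_u)-|v|u\big)+(1+|v|)Z$$

has conditional $L^2$ norm at most $13T^{3/2}$.

**The error over all episodes.** Write $\xi_j$ as its conditional mean plus a martingale difference $\xi_j'$, and put $Y_k=\sum_{j<k}\xi'_j/(j+1)$. Doob's inequality gives $\|\sup_k|Y_k|\|_2=O(T^{3/2})$. Summation by parts gives $|\sum_{j<k}\xi'_j|\le2k\sup_i|Y_i|$. Together with the lower bound on $B_j$, this shows that

$$\mathbb E\left[\sup_{k\ge1}\frac{|\sum_{j<k}\xi_j|}{\sum_{j<k}B_j}\right]=O(T^{-1/2}).$$

So for any fixed $\epsilon>0$, with probability $1-O(T^{-1/2})$,

$$\left|v(\beta_k)-\frac{\sum_{j<k}B_j\,v(\Phi(\beta_j))}{\sum_{j<k}B_j}\right|\le\epsilon\quad\text{for all }k\ge1. \tag{8}$$

**Contraction.** Assume (8) with $\epsilon\le v(2)-v(\max(1,2\alpha))$. We have $A_j\ge0$, and $\Phi\le\max(1,2\alpha)$ on $[0,2]$. By induction, $\beta_k\in[1/2,2]$ for all $k\ge1$.

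Let $\delta=\limsup_k|\beta_k-\beta^*|$, so that $\limsup_k|\Phi(\beta_k)-\beta^*|\le\alpha\delta$. Any finite set of episodes has vanishing weight in (8) as $k\to\infty$. Hence every limit point of $v(\beta_k)$ lies in

$$\big[v(\beta^*-\alpha\delta)-\epsilon,\ v(\beta^*+\alpha\delta)+\epsilon\big].$$

With $c=\min_{[-1,3]}v'>0$, this gives $\delta\le\alpha\delta+\epsilon/c$. Since $\Phi(0)=1$, the case $k=1$ of (8) also gives $|\beta_1-1|\le\epsilon/c$. Taking $\epsilon\le c(1-\alpha)\zeta$ proves both claims. □
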